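# A SUPERPOLYNOMIAL LOWER BOUND FOR PIVOTING AMONG THE MINIMAX REPRESENTATIONS OF A CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

By Rockafellar's correspondence, the problem of minimizing a convex function over the nonnegative orthant of $R^N$ has $2^N$ representations as a minimax problem, which play the part of simplex tableaux. If the function is smooth and strongly convex, one of them has an unconstrained saddle-point which solves the program. We prove that such a representation cannot be found in polynomially many trials. The function is given by an oracle which returns the exact basic solution, with its multipliers and value, of any representation, and also the values and gradients of the primal and dual objectives at feasible points. Every algorithm which solves the program exactly with this oracle, deterministic or randomized, needs $2^{\Omega((\log N)^{3/2})}$ calls. The functions used are strongly convex with Lipschitz gradient, but no bound is placed on their condition number.

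Call a function $F$ on $R^N$ *regular* if it is strongly convex and has a Lipschitz gradient. Its conjugate $F^*$ is then regular too. For $S\subset\{1,\dots,N\}$, write $S^+=S$, and let $S^-$ be the complement of $S$. Rockafellar [8] associated with $F$ the functions

$$G(u)=-F^*(u),\qquad K_S(x_{S^+},u_{S^-})=\inf_{x_{S^-}}\{F(x)-\langle x_{S^-},u_{S^-}\rangle\},$$

and showed the equivalence of the problems

(I) minimize $F(x)$ subject to $x\ge0$;

(II) maximize $G(u)$ subject to $u\ge0$;

(III$_S$) find a saddle-point of $K_S$ subject to $x_{S^+}\ge0$, $u_{S^-}\ge0$.

His fourth problem is (III) for the complementary set, and (I) and (II) are the two extreme cases of (III). He pointed out the kinship between these finitely many representations and the tableaux of linear and nonlinear pivotal theory.

For each $S$ there is exactly one pair $(x,u)$ with

$$u=\nabla F(x),\qquad x_{S^-}=0,\qquad u_{S^+}=0.$$

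We call it the *basic solution* of $S$. Its remaining coordinates form the unconstrained saddle-point of $K_S$. Equivalently, $x$ minimizes $F$ subject to the equations $x_{S^-}=0$, and $u$ is the vector of multipliers. The basic solution solves all the problems above if and only if it is nonnegative, and this happens for at least one $S$. Pivoting and active-set methods search for such an $S$. The natural question is whether some method can do so in a number of trials polynomial in $N$. In other words, can $N$ inequality constraints be reduced to polynomially many problems with equality constraints?

We show that they cannot. An algorithm may make the following *calls*, in any order and with unlimited computation between them.

(a) For any $S$, obtain the basic solution $(x,u)$ and the value $F(x)$.

(b) For any $x\ge0$, obtain $F(x)$ and $\nabla F(x)$.

(c) For any $u\ge0$, obtain $G(u)$ and $\nabla G(u)$.

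All replies are exact, and successive sets $S$ need not be adjacent. Our main result, Theorem 2, gives for large $N$ a distribution of regular functions on which $2^{(\log_2N)^{3/2}/250}$ calls almost never suffice to find the exact solution. If only calls of type (a) are made, the functions can be taken infinitely differentiable, and each call may disclose the whole germ of $F$ at the basic solution (Theorem 3).

The functions are extremely ill-conditioned, so the theorems say nothing about approximate minimization. Nor do they concern explicitly given linear or quadratic programs, or algorithms which evaluate $F$ or $G$ at infeasible points other than basic solutions.

The closest earlier work deals with the signs of basic solutions. These define a *unique sink orientation* of the $N$-cube; see Stickney and Watson [11] and Gärtner and Schurr [6]. Szabó and Welzl [12] asked whether the sink of an abstract orientation of this kind can be found with polynomially many queries. Polynomial lower bounds are given in [10] and [3], and Baligács, Disser and Mosis [2] recently proved the lower bound $N^{\Omega(\log N)}$.

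The bound of [2] does not settle our question. Its orientations are not shown to come from convex programs, and an algorithm for a convex program sees real numbers as well as signs. Every basic solution supplies a cutting plane, and the magnitudes needed to make a sign pattern convex may disclose what the signs conceal. Our exponent is smaller than that of [2], but it holds for actual convex programs with this numerical information. The lower bounds of [4] and [1] for the active-set method concern nonconvex programs. In the other direction, Gärtner's randomized algorithm [5], combined with the usual ratio test, uses $2^{O(\sqrt N)}$ calls in expectation.

Two ideas are borrowed. That of hiding a new problem in a face of an old one comes from Schurr and Szabó [10]. That of choosing sparse random faces, and of gaining a power of $N$ at each level of a recursion for a much smaller loss in the number of violated constraints, comes from [2]. The replacement of faces used in those papers controls only signs, and our construction is different. In §§ 2–4 we build two mutually polar systems of vectors, which show that the sets $S$ tried by an algorithm are wrong without revealing the right one. In § 5 we turn these systems into a convex function by repeated conjugation.

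## 2. Random markers and thick sets.

Throughout, $N$ is sufficiently large, and

$$k=\Big\lfloor\frac{\sqrt{\log_2N}}{20}\Big\rfloor,\quad m=\lfloor N^{1/10}\rfloor,\quad L=m^k,\quad \delta=N^{-1/8},\quad A=\Big\lfloor\frac1{200k^2\delta}\Big\rfloor. \tag{2.1}$$

Thus $\log_2L=(\frac1{200}-o(1))(\log_2N)^{3/2}$.

Take the complete ordered $m$-ary tree of depth $k$. It has $L$ leaves, of height $0$, and fewer than $2L$ nodes. Ancestors and descendants are always understood to be proper. List the nodes in postorder, that is, from left to right with every node directly after its descendants. At *date* $\tau$, the first $\tau$ nodes of this list are called *finished*.

Give each node $\beta$ a uniformly random vector $v_\beta\in\{+1,-1\}^N$. Give each node other than the root a random set $E_\beta$ containing each coordinate with probability $\delta$. All these choices are independent. For $\gamma=\pm1$, the *marker* of $\beta$ in direction $\gamma$ is

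$$B_\beta^\gamma=\{i\in E_\beta\mid v_\nu(i)=\gamma\},\qquad \nu\text{ the parent of }\beta.$$

For the root these sets are empty. An object is *known at date* $\tau$ if it is determined by the vectors $v_\beta$ and the markers $B_\beta^\pm$ of the nodes finished at that date.

LEMMA 1. *With probability at least $1-\exp(-N^{1/4})$, the following two statements hold.*

(i) *$|E_\beta|\le2\delta N$ for every $\beta$.*

(ii) *If $q\ge2N^{1/4}$, and a set $V$ satisfies $|V\cap E_\alpha|\ge q$ for $n\le1/\delta$ different nodes $\alpha$, then $|V|\ge nq/(2\lceil\log_2N\rceil)$.*

*Proof.* By Chernoff's inequality, (i) fails with probability at most $2Le^{-\delta N/3}$. Put $J=\lceil\log_2N\rceil$, and fix at most $1/\delta$ nodes. A coordinate lies in $J$ or more of their sets $E_\alpha$ with probability at most $1/J!\le N^{-2}$. The probability that more than $N^{1/4}$ coordinates do so is at most $N^{-N^{1/4}}$. There are at most $(2L)^{1/\delta}$ families to consider. If none is exceptional, counting incidences gives $nq\le J|V|+nN^{1/4}$, whence (ii). ∎

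An outcome satisfying (i) and (ii) will be called *typical*.

For a family $\mathcal Z$ of nodes, put

$$H^\gamma(\mathcal Z)=\bigcup_{\beta\in\mathcal Z}B_\beta^{-\gamma}.$$

This is the set of coordinates at which some marker of the family opposes the direction $\gamma$. Let $X$ be a set of coordinates with an assigned direction $\gamma$, and let $r\le1/(16\delta)$. We say that $X$ is *$(r,s)$-thick* at a given date if

$$|X\setminus H^\gamma(\mathcal Z)|\ge s(1-4\delta|\mathcal Z|) \tag{2.2}$$

for every family $\mathcal Z$ of at most $r$ finished nodes. The right side always lies between $3s/4$ and $s$.

LEMMA 2. *Let $X$ be known and $(r,s)$-thick at date $\tau$, where $r\ge2m$ and $s\ge N^{2/3}$. Let $\beta$ be the next node to finish. Given what is known at date $\tau$, the following hold at date $\tau+1$ with probability at least $1-\exp(-N^{1/2})$.*

(i) *$X$ is $(r,s)$-thick.*

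(ii) *$X\cap\{v_\beta=\gamma\}$ is $(r-2m,\,s/8)$-thick.*

(iii) *If $\beta$ is not the root, $X\cap\{v_\beta=\gamma\}\cap B_\beta^\gamma$ is $(r-2m,\,\delta s/16)$-thick.*

*Proof.* The coordinates remain independent under the conditioning. Fix a family $\mathcal Z$ of permitted size, and put $\mathcal Z_0=\mathcal Z\setminus\{\beta\}$.

For (i), we may assume $\beta\in\mathcal Z$. Choose $\lceil s(1-4\delta|\mathcal Z_0|)\rceil\le2s$ elements of $X\setminus H^\gamma(\mathcal Z_0)$. It suffices that $E_\beta$ contain at most $4\delta s$ of them, and the expected number is at most $2\delta s$.

For (ii) and (iii), let $\mathcal C$ consist of the children and the finished siblings of $\beta$. The set $X\setminus H^\gamma(\mathcal Z_0\cup\mathcal C)$ has at least $3s/4$ elements. At each element $i$, the sign of $\beta$ and the sign of its parent are each either still uniform or known to be $\gamma$. Hence the event $v_\beta(i)=\gamma$, $i\notin E_\beta$ has probability at least $1/3$, and the event $v_\beta(i)=\gamma$, $i\in B_\beta^\gamma$ has probability at least $\delta/4$. In either event $i\notin H^\gamma(\mathcal Z)$.

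By Chernoff's inequality, each of the three required estimates fails with probability at most $e^{-\delta s/50}$. Since $\delta s\ge N^{13/24}$, we may sum over the at most $(2L)^r$ families $\mathcal Z$. ∎

Let $X$ be known and $(r,s)$-thick at date $\tau$. For a set $\Gamma$ of nodes, write

$$X_\Gamma=\{i\in X\mid v_\beta(i)=\gamma\text{ for all }\beta\in\Gamma\}.$$

We say that $X$ *passes the test of date* $\tau'\ge\tau$ if, for every set $\Gamma$ of at most $k$ nodes finishing in $(\tau,\tau']$, and every $\eta\in\Gamma$ other than the root,

$$\begin{aligned}&X_\Gamma\text{ is }(r-2m|\Gamma|,\ 8^{-|\Gamma|}s)\text{-thick at date }\tau',\\ &X_\Gamma\cap B_\eta^\gamma\text{ is }(r-2m|\Gamma|,\ 8^{-|\Gamma|}\delta s/2)\text{-thick at date }\tau'.\end{aligned} \tag{2.3}$$

The result of this test is known at date $\tau'$. A set which passes all its tests is *durable*.

LEMMA 3. *Suppose $r\ge2mk$ and $8^{-k}\delta s\ge2N^{2/3}$. Given what is known at any date up to which $X$ has passed its tests, $X$ is durable with probability at least $1-\exp(-N^{1/3})$.*

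*Proof.* Every condition (2.3) of a given date is one of the conclusions of Lemma 2, applied to a condition of the preceding date. There are at most $(2L)^{k+3}=\exp(O(\log^2N))$ conditions altogether. ∎

## 3. Witnesses.

For $0\le h\le k-1$ and $0\le j\le2k-1$, put

$$r_{h,j}=3A\big(2k(k-1-h)+j+1\big),\qquad s_{h,j}=16^j\,2^{-12kh}\,\delta N/32.$$

All these pairs satisfy the hypotheses of Lemma 3, and $r_{h,j}\le0.03/\delta$. Moreover $2mk\le A$, and

$$r_{h,j}\ge r_{h',j'}+3A\quad\text{if } h<h',\text{ or if } h=h'\text{ and }j>j'. \tag{3.1}$$

A subset of a marker $B_\alpha^\gamma$, where $\alpha$ has height $h$, *has grade* $j$ if it is $(r_{h,j},s_{h,j})$-thick in direction $\gamma$. It then has all lower grades too.

Fix a set $S$ and an index $t\le L$, and work at the date at which the $t$-th leaf finishes. We shall define a *type* $\sigma=\pm1$ and a vector $z(S,t)$ vanishing outside $S^\sigma$, called the *witness*. It is *primal* if $\sigma=+1$ and *dual* if $\sigma=-1$.

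The witness will be a sum of blocks, each supported in one marker. A positive block is meant to meet the negative blocks of earlier witnesses, and so to make inner products negative. The set $S$ may prevent this for a few markers, and then the witness is made to agree in direction with those markers. If $S$ prevents it for many, then $S$ leaves room for a new negative block.

For a finished node $\alpha$, let

$$\hat B_\alpha^\gamma=\{i\in B_\alpha^\gamma\mid v_\beta(i)=\gamma\text{ for }\beta=\alpha\text{ and all finished ancestors }\beta\text{ of }\alpha\},$$

$$W_\alpha^\gamma=\hat B_\alpha^\gamma\setminus S^\gamma.$$

The *tier* $\ell$ of a non-leaf node $\nu$ is the number of finished nodes among $\nu$ and its ancestors. Thus $0\le\ell\le k-1$. A subset of a marker of a child of $\nu$ is *substantial* if it has grade $\ell$, and *heavy* if it has grade $2k-1-\ell$. A child $c$ is *met* if neither of $W_c^\pm$ is substantial, and *missed* if both are heavy. If $c$ is neither met nor missed, there is a sign $\sigma$ such that

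$$W_c^\sigma\text{ is not heavy and }W_c^{-\sigma}\text{ is substantial}. \tag{3.2}$$

Indeed, take for $W_c^{-\sigma}$ the heavy set if there is one, and otherwise a substantial one.

If the $t$-th leaf is met, $z(S,t)$ is left undefined. Otherwise we start at the root and visit a descending path of nodes by the rules below. The children of the node $\nu$ being visited are numbered $1,\dots,m$. Blocks are placed *at* $\nu$ and lie *on* its children. An instruction to pass to a leaf means to stop.

**Rule U** ($\nu$ unfinished). Let $1,\dots,n$ be the finished children, and let $b$ be the last one which is met, or $b=0$ if there is none. If $b>0$, put a *full positive block* on $b$. Let $a=b+1$. If $b=n$, pass to $a$. Otherwise consider the sets

$$W_{c,a}^\gamma=W_c^\gamma\cap\{v_a=\gamma\},\qquad a\le c\le n,\quad\gamma=\pm1.$$

Note that $W_{a,a}^\gamma=W_a^\gamma$.

- If all these sets are heavy, put *negative blocks* on $a,\dots,n$ and pass to $a$.
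- If not, let $c$ be the first child for which one of them is not heavy. Put a *light positive block* on $c$, put negative blocks on $a,\dots,\max(a,c-1)$, and stop. Choose $\sigma$ so that $W_{c,a}^\sigma$ is not heavy, and so that (3.2) holds if $c=a$.

**Rule F** ($\nu$ finished). Let $b$ be the last child which is not missed, or $b=0$ if there is none. If $b>0$, put a full positive block on $b$. Put negative blocks on all children after $b$.

- If $b=0$ or $b$ is met, pass to $b+1$, or stop if $b=m$.
- If not, put a negative block on $b$ too, choose $\sigma$ by (3.2) with $c=b$, and stop.

If the process stops without choosing a type, take $\sigma=+1$. Since the $t$-th leaf is not met, the path reaches an unfinished node with $b<n$. Thus there is at least one negative block.

The *base* of a negative block on $c$ is $W_{c,a}^{-\sigma}$ under Rule U and $W_c^{-\sigma}$ under Rule F. It is substantial when supplied by (3.2), and heavy otherwise. The corresponding number, $\ell$ or $2k-1-\ell$, is called the *grade of the block*. The witness is *valid* if all these bases are durable, each with the parameters of its block's grade.

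The base of a positive block on $c$ is $\hat B_c^\sigma$ if the block is full, and $\hat B_c^\sigma\cap\{v_a=\sigma\}$ if it is light. The part of the base outside $S^\sigma$ is its *defect*. Give the block the *index* $j=\ell$ if it was placed on a met child, and $j=2k-1-\ell$ otherwise. The defect does not have grade $j$. If $h$ is the height of $c$, we can therefore choose a family $\mathcal Y$ of finished nodes and a set $V$ with

$$\text{defect}\subset H^\sigma(\mathcal Y)\cup V,\qquad|\mathcal Y|\le r_{h,j},\qquad|V|<s_{h,j}. \tag{3.3}$$

All choices are made by fixed rules from known data. If $h\ge1$, we say that the block *exposes* each finished node $\alpha$ of height less than $h$ for which

$$|V\cap E_\alpha|\ge q_h,\qquad\text{where } q_h=8^{-k}\delta s_{h-1,0}/4. \tag{3.4}$$

The *companions* of a node $\alpha$ are the following, so far as they exist: $\alpha$ itself, its next sibling, its last child, and the siblings immediately preceding $\alpha$ or an ancestor of $\alpha$. There are at most $k+3$ of them. Let $\mathcal Z$ consist of all finished companions of exposed nodes and of finished children of visited nodes.

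LEMMA 4. *For a typical outcome, $|\mathcal Z|\le A$.*

*Proof.* In (3.3) we have $|V|<2^{-4k}s_{h-1,0}$. By Lemma 1(ii), a positive block exposes at most $8\lceil\log_2N\rceil2^{-k}/\delta$ nodes. This is at most $A/(10k^2)$, because $\log N=O(k^2)$. There are at most $k$ visited nodes and $k+1$ positive blocks. Hence

$$|\mathcal Z|\le(k+3)\big(km+(k+1)A/(10k^2)\big)\le A.\qquad∎$$

It remains to assign magnitudes. List the nodes in preorder, that is, from left to right with every node directly before its descendants. Give the last node the weight $600\ln N$, and every other node $10^4$ times the weight of its successor. Denote the weight of $\nu$ by $\omega_\nu$, and the sum of all later weights by $e_\nu$. Then $e_\nu\le\omega_\nu/9999$.

Let $d_\nu$ be the sum of the vectors $\omega_\beta v_\beta$ over the nodes $\beta$ which finish before every node of the subtree rooted at $\nu$. Let $d_\nu^+$ be the same sum over the nodes which finish no later than $\nu$.

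A positive block placed at $\nu$ on $c$, with base $C$, has *direction* $\sigma$ and entries

$$\exp(\sigma d_c^+(i)+w),\qquad i\in(C\cap S^\sigma)\setminus H^\sigma(\mathcal Z). \tag{3.5}$$

Here $w=\omega_\nu/10$ for a full block and $w=\omega_\nu/100$ for a light one. A negative block placed at $\nu$, with base $W$, has direction $-\sigma$ and entries

$$-\exp(\sigma d_a(i)-\omega_a/2),\qquad i\in W\setminus H^{-\sigma}(\mathcal Z), \tag{3.6}$$

where $a$ is the first child of $\nu$ carrying a negative block. All other entries are zero. The witness $z(S,t)$ is the sum of its blocks. It vanishes outside $S^\sigma$, and it is known at the date of the $t$-th leaf.

## 4. Polarity of the witnesses.

If $\xi$ is a nonzero entry, at coordinate $i$, of a block of a witness of type $\sigma$, its *$\nu$-level* is $\ln|\xi|-\sigma d_\nu(i)$. For two witnesses of opposite types, the logarithm of the absolute product of two entries at the same coordinate is the sum of their $\nu$-levels.

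If the witness visits $\nu$, then (3.5) and (3.6) give the following bounds.

(L1) In a positive block placed at $\nu$, the $\nu$-levels are within $e_\nu$ of $w$.

(L2) In a negative block placed at $\nu$, and in any block placed below $\nu$, they are within $2e_\nu$ of $0$.

(L3) In a negative block placed above $\nu$, they are negative.

For (L3), the child $a$ in (3.6) is $\nu$ or an ancestor of $\nu$, so the level is at most $e_a-\omega_a/2$.

The next lemma says that the signs revealed later make every positive block small in comparison with a suitable negative block.

LEMMA 5. *Let a witness of type $\sigma$ have a positive block placed at $\mu$ on $\beta$. Then it has a negative block, called the partner, on a node $\alpha$ with the following properties.*

(i) *$\alpha$ is $\mu$ or a descendant of $\mu$, and $\beta$ is a companion of $\alpha$.*

(ii) *Let $\eta$ finish no earlier than $\mu$, and put $D=d_\eta^+$. Let $\xi$ be a nonzero entry of the partner, at a coordinate $i$ where $v_\rho(i)=-\sigma$ for all ancestors $\rho$ of $\alpha$ finishing no later than $\eta$. Then every nonzero entry $\xi'$ of the positive block, at a coordinate $i'$, satisfies*

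$$\xi'e^{-\sigma D(i')}\le e^{-\omega_\mu}\,|\xi|\,e^{-\sigma D(i)}.$$

*Proof.* If negative blocks are placed at $\mu$, the rules show that one lies on $\beta$ or on an adjacent sibling, and we take that one. Otherwise there are two possibilities. The path may pass to the unfinished sibling following $\beta$. Then a descendant of that sibling carries a negative block, which we take. Or $\mu$ is finished and $\beta$ is its last child. Then we take the negative block put on $\mu$ when the path passed to $\mu$. This proves (i). In every case the partner has $\mu$-levels at least $-\omega_\mu/2$.

The vector $D-d_\mu$ is the sum of three parts: $\omega_\mu v_\mu$; the terms belonging to ancestors of $\mu$ which finish no later than $\eta$; and a remainder bounded by $e_\mu$ in each coordinate. Let $\Omega$ be the total weight of those ancestors. We have $v_\mu(i')=\sigma$ and $v_\mu(i)=-\sigma$; when $\alpha=\mu$, the latter follows from the definition of $\hat B_\alpha^{-\sigma}$. Consequently

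$$\ln\xi'-\sigma D(i')\le\Omega-\tfrac9{10}\omega_\mu+2e_\mu,\qquad\ln|\xi|-\sigma D(i)\ge\Omega+\tfrac12\omega_\mu-e_\mu.$$

The two bounds differ by more than $\omega_\mu$. ∎

THEOREM 1. *For a typical outcome, every valid primal witness has a nonpositive inner product with every valid dual witness. Furthermore, there are strictly positive vectors $\bar x$ and $\bar u$ such that $\langle z,\bar u\rangle<0$ for all valid primal witnesses $z$, and $\langle z,\bar x\rangle<0$ for all valid dual witnesses $z$.*

*Proof.* We expand each inner product by blocks and coordinates. There are fewer than $N^2$ terms, and $\exp(\omega_\nu/200)\ge N^3$ for every $\nu$. It is therefore enough to show that each positive term is exceeded, by such a factor, by the absolute value of some negative term. The sum is then nonpositive, and it is negative if there is any negative term.

For the second assertion, let $D=d^+_{\text{root}}$, $\bar x_i=e^{D(i)}$ and $\bar u_i=e^{-D(i)}$. Apply (2.3) to the base of a negative block on $\alpha$, taking for $\Gamma$ all ancestors of $\alpha$ unfinished at the date of the witness. By Lemma 4, the block has a nonzero entry at a coordinate where every ancestor of $\alpha$ has sign $-\sigma$. Lemma 5, with $\eta$ the root, now gives the assertion.

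For the first assertion, let $z$ and $z'$ be valid witnesses of opposite types $\sigma$ and $-\sigma$, with dates $\tau\le\tau'$ and families $\mathcal Z$ and $\mathcal Z'$. A positive term arises only where two blocks of opposite directions overlap. Call this a *clash*. The deletions in (3.5) and (3.6) ensure that

$$\text{a block of either witness, lying on a node in the other's family, has no clash.} \tag{4.1}$$

Let $\nu$ be the last node visited by both paths. By (4.1), the blocks of $z$ placed at or above $\nu$ have no clash. We may thus assume that $z$ visits a child $a$ of $\nu$, and consider only its blocks placed at or below $a$. Call these *deep*. Let $h\ge1$ be the height of $a$, and let $\ell\le\ell'$ be the tiers of $\nu$ at the two dates.

By the rules, $z$ has a full positive block of index $\ell$ on $a-1$, if $a>1$. It also has a negative block of grade $2k-1-\ell$ on every child $c\ge a$ finished at date $\tau$. The positive blocks of $z'$ placed above $\nu$ lie on nodes of $\mathcal Z$, and so have no clash.

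We claim that one of the following situations occurs.

(A) $\ell=\ell'$, the path of $z'$ stops at $\nu$, and all blocks of $z'$ placed at $\nu$ lie on children finished at date $\tau$.

(B) On some child of $\nu$, one witness has a full positive block of index $j'$, and the other has a negative block of grade $j>j'$. If the negative block belongs to $z$, then also $j-j'\ge\ell'-\ell$. Moreover, the full positive block of $z'$ at $\nu$, if there is one, lies on a child finished at date $\tau$.

(C) $z'$ has a positive block on a child $\eta\ge a$ unfinished at date $\tau$. Either this block is full, or it is light and Rule U produced it with the present value of $a$.

To see this, let $b'$ be the value of $b$ in the rule applied by $z'$ at $\nu$.

Suppose first that $b'\ge a$. If $b'$ is unfinished at date $\tau$, we have (C). Otherwise $z$ has a negative block of grade $2k-1-\ell$ on $b'$. If $b'$ is met for $z'$, we have (B), since $2k-1-\ell-\ell'\ge1+\ell'-\ell$. If it is not met, then $z'$ stops under Rule F with a positive block of index $2k-1-\ell'$. This gives (B) if $\ell'>\ell$, and (A) if $\ell'=\ell$.

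Suppose next that $b'<a$ and $z'$ uses Rule F. If $b'<a-1$, then $z'$ has a negative block of grade $2k-1-\ell'>\ell$ on $a-1$, which gives (B). If $b'=a-1$, then $z'$ does not pass to $a$, so it stops with a negative block of grade $\ell'$ on $a-1$. Again this gives (B) if $\ell'>\ell$, and (A) if $\ell'=\ell$.

Suppose finally that $b'<a$ and $z'$ uses Rule U, so that $\ell=\ell'=0$. If $z'$ has a negative block of grade $2k-1$ on $a-1$, we have (B). If it has none, it must stop with a light block on some child $c$. When $c$ is finished at date $\tau$, we have (A). Otherwise $c\ge a$, and the absence of that negative block forces $b'+1=a$. This is (C), and the claim is proved.

*Situation* (A). By (4.1), the only blocks of $z'$ which could clash are negative blocks placed at an ancestor $\mu$ of $\nu$. The child $\rho$ of $\mu$ on the common path is then finished at date $\tau'$, hence at date $\tau$, since the tiers are equal. If $\mu$ is finished at these dates, all its children belong to $\mathcal Z$, and (4.1) applies. If $\mu$ is unfinished, Rule U makes the direction of those blocks agree with $v_\rho$ on their supports. The same is true of the deep blocks, by the definition of $\hat B$. Thus there is no clash.

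*Situation* (B). The two blocks in question have the same direction $\gamma$. We show that they overlap. Let $W$ be the base of the negative block, and let $\mathcal Y$ and $V$ belong to the positive block as in (3.3).

If the negative block belongs to $z'$, put $X=W$. If it belongs to $z$, put $X=W_\Gamma$, where $\Gamma$ consists of the $\ell'-\ell$ nodes among $\nu$ and its ancestors which finish in $(\tau,\tau']$. In either case $X$ lies in the base of the positive block. By (2.2), (2.3), (3.1) and Lemma 4,

$$|X\setminus H^\gamma(\mathcal Z\cup\mathcal Z'\cup\mathcal Y)|\ge\tfrac34\,8^{-(j-j')}s_{h,j}\ge s_{h,j'}>|V|.$$

Any element of this set outside $V$ belongs to both supports.

By (L1) and (L2), we obtain a negative term of absolute value at least $\exp(\omega_\nu/10-3e_\nu)$. The full positive block of $z'$ at $\nu$ has no clash, by (4.1). Hence, by (L1)–(L3), every positive term is at most $\exp(\omega_\nu/100+4e_\nu)$. This suffices.

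*Situation* (C). Call the positive block on $\eta$ the *guard*, and let $w$, $\mathcal Y$, $V$ be its data. Consider a deep block which has a clash. If it is negative, let $\alpha$ be the node on which it lies. If it is positive, let $\alpha$ be the node of its partner. In both cases the deep block lies on a companion of $\alpha$, and this companion is not in $\mathcal Z'$. Therefore $\alpha\ne a$, and the guard does not expose $\alpha$. It follows that $\alpha$ is a descendant of $a$ and that $|V\cap E_\alpha|<q_h$.

Let $W$ be the base of the negative block of $z$ on $\alpha$. Let $\Gamma$ consist of $\eta$ and the ancestors of $\alpha$ finishing in $(\tau,\tau']$. Then $|\Gamma|\le k$, and the set $X=W_\Gamma\cap B_\eta^{-\sigma}$ lies in the base of the guard. This is true also for a light guard, since $v_a=-\sigma$ on $X$. By (2.3), (3.1) and Lemma 4,

$$|X\setminus H^{-\sigma}(\mathcal Z\cup\mathcal Z'\cup\mathcal Y)|\ge\tfrac38\,8^{-k}\delta s_{h-1,0}>q_h.$$

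Some element $i$ of this set lies outside $V$. At $i$, the guard and the negative block produce a negative term of absolute value at least $\exp(w-3e_\nu)$.

Every block of $z'$ which can clash, other than the guard, has $\nu$-levels at most $w/5$. Here we use (L1)–(L3), and the fact that when the guard is light, any full block at $\nu$ lies on $a-1\in\mathcal Z$. A clash with such a block contributes at most $\exp(w/5+2e_\nu)$, which is small enough because $w\ge\omega_\nu/100$.

A clash with the guard itself is possible only if the deep block is positive. The guard's entries are $\exp(-\sigma d_\eta^+(\cdot)+w)$. At $i$, all ancestors of $\alpha$ finished by date $\tau'$ have sign $-\sigma$. Lemma 5(ii) therefore shows that the negative term at $i$ exceeds this clash by the required factor. ∎

## 5. Repeated conjugation.

For $0\le n\le2L+1$, let $Z_n$ be the set of valid witnesses $z(S,t)$ with $t\le\lceil n/2\rceil$ which are primal if $n$ is odd, and dual if $n$ is even. Thus $Z_0$ is empty and $Z_n\subset Z_{n+2}$.

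There are only finitely many outcomes. We can therefore fix a number $M\ge2$, depending only on $N$, with two properties. All witnesses have norm at most $M$. For each typical outcome, $\bar x$ and $\bar u$ can be scaled to have norm at most $M$ while the inner products in the second assertion of Theorem 1 are at most $-1$.

Put $\Lambda_{2L+1}=M$, $\Lambda_{n-1}=\Lambda_n^4$ and $a_n=1-n/(8L)$. Define

$$D_n=\{w\mid\ \|w\|\le\Lambda_n,\ \langle w,z\rangle\le-1\text{ for all }z\in Z_n\},$$

$$\psi_n(y)=a_n+\sup_{w\in D_n}\langle w,y\rangle,$$

with $\psi_n\equiv-\infty$ if $D_n$ is empty. Then $\psi_{n+2}\le\psi_n$. Starting from $f_{-1}=\frac12\|\cdot\|^2$, let

$$f_n=\max\{f_{n-1}^*,\psi_n\}. \tag{5.1}$$

A closed proper convex function is finite everywhere exactly when its conjugate grows faster than linearly [9, § 13]. By induction, all the functions $f_n$ and $f_n^*$ have both properties.

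Write $g_n=f_n$ for odd $n$ and $g_n=f_n^*$ for even $n$. The subdifferentials of $g_n$ and $g_n^*$ are bounded on bounded sets. Hence there is a number $R\ge1$, common to all $n$ and all outcomes, such that $p\in\partial g_n(y)$ and $\max(\|y\|,\|p\|)>R$ imply

$$g_n(y)\ge1+\Lambda_0\|y\|,\qquad g_n^*(p)\ge1+\Lambda_0\|p\|. \tag{5.2}$$

With $\varepsilon=1/(8LRM\Lambda_0)$, we use Moreau's regularization to define

$$F_n(x)=\frac\varepsilon2\|x\|^2+\min_y\Big\{g_n(y)+\frac1{2\varepsilon}\|x-y\|^2\Big\},\qquad F=F_{2L+1}.$$

These functions are regular. One has $u=\nabla F_n(x)$ if and only if

$$p\in\partial g_n(y),\qquad\text{where } p=u-\varepsilon x,\quad y=x-\varepsilon p, \tag{5.3}$$

and then $F_n(x)=g_n(y)+\frac\varepsilon2(\|x\|^2+\|p\|^2)$.

The point of (5.1) is that a single witness protects a point of the graph of the gradient from all later steps.

LEMMA 6. *Let the outcome be typical, let $1\le n\le2L$, and let $u=\nabla F_n(x)$. Suppose some $z\in Z_n$ satisfies*

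$$\langle z,u\rangle\ge0\quad(n\text{ odd}),\qquad\langle z,x\rangle\ge0\quad(n\text{ even}). \tag{5.4}$$

*Then $F(x)=F_n(x)$ and $\nabla F(x)=u$. Furthermore, $x$ is not the solution of* (I).

*Proof.* Take $y$ and $p$ from (5.3). We first show that, for all $j\ge n$,

$$g_n(y)\ge\psi_j(y)\quad(j\text{ odd}),\qquad g_n^*(p)\ge\psi_j(p)\quad(j\text{ even}). \tag{5.5}$$

By (5.2), we may assume $\|y\|,\|p\|\le R$, so that $\|x\|\le2R$.

Let $n$ be odd. The first inequality follows from $f_n\ge\psi_n\ge\psi_j$. For the second it suffices to treat $j=n+1$. Given $w\in D_{n+1}$, put

$$w'=w+\kappa z,\qquad\kappa=\Lambda_n\Lambda_{n+1}+2\le\Lambda_0.$$

Then $\|w'\|\le\Lambda_{n-1}$. By Theorem 1, $z$ has a nonpositive inner product with every member of $Z_{n-1}$. Since $Z_{n-1}\subset Z_{n+1}$, we get $w'\in D_{n-1}$, and so

$$f_{n-1}^*(w')\le\psi_{n-1}^*(w')=-a_{n-1}.$$

Also $\psi_n(w')\le a_n+\Lambda_n\Lambda_{n+1}-\kappa\le-1$, because $z\in Z_n$. Thus $f_n(w')\le-a_{n-1}$. By (5.4), $\langle z,p\rangle\ge-2\varepsilon RM$. It follows that

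$$f_n^*(p)\ge\langle w',p\rangle+a_{n-1}\ge\langle w,p\rangle-\frac1{4L}+a_{n-1}=\langle w,p\rangle+a_{n+1}.$$

Taking the supremum over $w$ proves (5.5). For even $n$ the argument is the same with $y$ and $p$ interchanged, using $\langle z,y\rangle\ge-\varepsilon RM$.

If a convex function is increased without changing its value at a point, its subgradients at that point remain subgradients, and its conjugate keeps its values at those subgradients. By (5.5), this applies to the pair $(y,p)$ at every later step of (5.1). Hence $p\in\partial g_{2L+1}(y)$ and $g_{2L+1}(y)=g_n(y)$, which gives the first conclusion.

If $x$ solved (I), we would have $x\ge0$, $u\ge0$ and $\langle x,u\rangle=0$. Now $\bar u\in D_{2L+1}$, $\bar x\in D_{2L}$, and all $a_j\ge\frac12$. Thus (5.5) would give

$$\begin{aligned}-\varepsilon(\|x\|^2+\|p\|^2)=\langle y,p\rangle&=g_n(y)+g_n^*(p)\\&\ge1+\langle\bar u,y\rangle+\langle\bar x,p\rangle\ge1-\varepsilon M(\|p\|+\|x\|).\end{aligned}$$

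This implies $1\le\varepsilon M^2/2$, contrary to the choice of $\varepsilon$. ∎

The validity of a witness is not known at its own date, so neither are the sets $Z_n$. The next lemma removes this difficulty by showing that each reply depends on few witnesses.

LEMMA 7. *Construct $\tilde f_n$ by (5.1) from arbitrary finite sets $\tilde Z_0,\dots,\tilde Z_n$, and let $p\in\partial\tilde f_n(y)$. There are subsets $C_j\subset\tilde Z_j$, each with at most $N+1$ members, having the following property. Whenever $C_j\subset Z_j\subset\tilde Z_j$ for all $j\le n$, the function $f_n$ constructed from the $Z_j$ satisfies $f_n(y)=\tilde f_n(y)$ and $p\in\partial f_n(y)$.*

*Proof.* We use induction, the case $n=-1$ being trivial. By Helly's theorem, at most $N+1$ of the linear constraints defining $\tilde D_n$, together with the norm bound, determine the value $\tilde\psi_n(y)$, even if it is $-\infty$. Let $C_n$ be the corresponding subset. For every permitted $Z_n$, we have $\psi_n\ge\tilde\psi_n$ with equality at $y$. So the subgradients of $\tilde\psi_n$ at $y$ are preserved.

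The vector $p$ is a convex combination of subgradients at $y$ of those functions among $\tilde f_{n-1}^*$ and $\tilde\psi_n$ which attain the maximum. Let $p_1$ be the subgradient of $\tilde f_{n-1}^*$ which is used, or any one if none is used. Apply the inductive hypothesis to $y\in\partial\tilde f_{n-1}(p_1)$. It gives $p_1\in\partial f_{n-1}^*(y)$ and $f_{n-1}^*(y)=\tilde f_{n-1}^*(y)$. The two values and the required subgradients are thus unchanged. ∎

## 6. Complexity theorems.

THEOREM 2. *For all sufficiently large $N$, there is a probability distribution on finitely many regular functions $F$ on $R^N$ with the following property. Any algorithm, deterministic or randomized, which makes at most*

$$2^{(\log_2N)^{3/2}/250}$$

*calls of types* (a), (b), (c) *outputs the exact solution of* (I), *of* (II), *or of any problem* (III$_S$) *with probability at most $\exp(-N^{1/5})$.*

*Proof.* Let $F$ be the random function of § 5. By conditioning on its random choices, we may assume that the algorithm is deterministic.

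If $x^*$ solves (I) and $u^*=\nabla F(x^*)$, the unique solution of (III$_S$) is $(x^*_{S^+},u^*_{S^-})$, by [8, Theorems 2–4]. It determines the set

$$\{i\in S^+\mid x_i^*>0\}\cup\{i\in S^-\mid u_i^*=0\},$$

whose basic solution is $(x^*,u^*)$. Append to the algorithm the call of type (a) formed in this way from its output. It is enough to show that, with the stated probability, no call concerns the pair $(x^*,u^*)$. By (2.1), the number of calls is at most $L/(N+1)$.

We run the algorithm against a simulated oracle, which uses the leaves in order, one for each witness it forms. For each call, it first finds a witness $z=z(S,t)$ as follows.

For a call of type (a), it takes the witness of the given set $S$ at the next leaf. Since this vanishes outside $S^\sigma$, (5.4) will hold with equality.

For a call of type (b) at $x\ge0$, it uses a ratio test, as in the minor cycles of Wolfe [13]. Start with $x'=x$, and form the witness of the support of $x'$ at the next leaf. If it is primal, add to $x'$ the largest multiple of it which keeps $x'$ nonnegative, and repeat. Each such step reduces the support. After at most $N+1$ leaves, a dual witness $z$ is obtained, and $\langle z,x'\rangle=0$. If the outcome is typical and these witnesses are valid, Theorem 1 gives $\langle z,x\rangle\ge0$.

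Calls of type (c) are treated symmetrically, using the complement of the support. They end with a primal witness $z$ such that $\langle z,u\rangle\ge0$, under the same proviso.

The simulation is abandoned if a witness is undefined, or if a witness to be added has no negative coordinate. By Theorem 1, the latter cannot happen for a valid witness in a typical outcome.

Having found $z=z(S,t)$, put $n=2t-1$ if $z$ is primal and $n=2t$ if it is dual. For $j\le n$, define $\tilde Z_j$ like $Z_j$, but admit every witness whose negative bases have passed all their tests up to the date of the $t$-th leaf. Then $Z_j\subset\tilde Z_j$, and $\tilde Z_j$ is known at that date. The simulated oracle replies according to the function $\tilde F_n$ constructed from these sets.

The call and its reply amount to a point $(x,u)$ of the graph of $\nabla\tilde F_n$, together with $\tilde F_n(x)$. Apply Lemma 7 to the corresponding pair (5.3), in reversed order if $n$ is even. *Record* the witnesses in the sets $C_j$, as well as all those formed during the call.

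Everything done up to a given leaf is known at the date of that leaf. In particular, the set $S$ presented at a leaf $\lambda$ is known before $\lambda$ finishes. Choose $\gamma$ with $|S^{-\gamma}|\ge N/2$. If the finished nodes satisfy Lemma 1(i), then $S^{-\gamma}$ is $(1/(16\delta),N/2)$-thick in direction $\gamma$. By Lemma 2(iii), $W_\lambda^\gamma$ then has grade $0$, except with probability $\exp(-N^{1/2})$. In that case $\lambda$ is not met, and the witness is defined.

There are $O(NL^2)$ recorded witnesses. Each has at most $km$ negative blocks, whose bases have passed all their tests when the witness is recorded. By Lemmas 1 and 3 and the preceding paragraph, the following therefore hold together with probability at least $1-\exp(-N^{1/5})$: the outcome is typical, the simulation is not abandoned, and every recorded witness is valid.

On this event, Lemma 7 shows that each simulated reply is the correct reply for $F_n$. The witness $z$ of the call belongs to $Z_n$ and satisfies (5.4). By Lemma 6, the reply is also correct for $F$, and it does not concern the solution. Thus the simulated run is the true run, and the algorithm fails. ∎

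In linear and quadratic programming, one tableau determines all the others. For general convex programs, even complete local knowledge of each tableau visited does not remove the obstruction.

THEOREM 3. *If only calls of type* (a) *are allowed, Theorem 2 holds with infinitely differentiable regular functions, even when each call also returns the germ of the function at the basic solution.*

*Proof.* For $F$ as in Theorem 2, let $(x^S,u^S)$ be its basic solutions, and put

$$Q_S(x)=F(x^S)+\langle u^S,x-x^S\rangle+\theta\|x-x^S\|^2.$$

If $x^S=x^T$, then $Q_S=Q_T$. Otherwise strong convexity gives $Q_S(x^T)<F(x^T)$ for small $\theta>0$. One value of $\theta$ serves for all $S$, $T$ and all the finitely many functions $F$. Then $Q=\max_SQ_S$ coincides with $Q_S$ near $x^S$.

Convolve $Q$ with a smooth, even probability density of sufficiently small support, and subtract $\theta$ times the second moment of the density. The resulting function still coincides with $Q_S$ near $x^S$. It is infinitely differentiable, and it is regular because $Q-\theta\|\cdot\|^2$ is convex and Lipschitz. It has the same basic solutions and basic values as $F$, hence the same optimal solution.

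Its germ at $x^S$ is determined by $\theta$ and by the reply of type (a) for $F$. An algorithm using these germs is therefore an algorithm to which Theorem 2 applies. ∎

## REFERENCES

1. E. Bach, Y. Disser, S. Huiberts and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.
2. J. Baligács, Y. Disser and N. Mosis, *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, arXiv:2612.37748.
3. E. Batziou, J. Fearnley, A. Hollender and R. Savani, *Finding the sink takes more time: an almost cubic lower bound for finding the sink of a USO*, arXiv:2612.31706.
4. Y. Disser and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, arXiv:2502.18019.
5. B. Gärtner, *A subexponential algorithm for abstract optimization problems*, SIAM J. Comput. **24** (1995), 1018–1035.
6. B. Gärtner and I. Schurr, *Linear programming and unique sink orientations*, Proc. 17th ACM-SIAM Symposium on Discrete Algorithms (2006), 749–757.
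7. J. J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
8. R. T. Rockafellar, *A general correspondence between dual minimax problems and convex programs*, Pacific J. Math. **25** (1968), 597–611.
9. ———, *Convex Analysis*, Princeton Univ. Press, 1970.
10. I. Schurr and T. Szabó, *Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes*, Discrete Comput. Geom. **31** (2004), 627–642.
11. A. Stickney and L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res. **3** (1978), 322–333.
12. T. Szabó and E. Welzl, *Unique sink orientations of cubes*, Proc. 42nd IEEE Symposium on Foundations of Computer Science (2001), 547–555.
13. P. Wolfe, *Finding the nearest point in a polytope*, Math. Programming **11** (1976), 128–149.
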